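# Single-Simplex Stability Certificates and Sharp Transfer Rates for Homogeneous Root-to-Leaf Dirac Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-to-leaf normalization confines the Dirac spectrum of every simplicial complex to $[-1,1]$, so a linear filter can be analyzed once for all complexes. We develop a counterpart of this principle for nonlinear networks. Our main results concern normalized networks on ranks at most $d$, with no biases and with positively homogeneous Lipschitz activations such as ReLU. They cover all finite complexes, with no assumption on size, degrees or generating model. First, the worst-case gain of such a network over all complexes is attained, up to $O(1/\log N)$, on complexes of dimension at most $d$ with at most $N$ vertices. This rate is optimal. Second, a norm or Dirichlet energy inequality that holds on all complexes with a positive margin always has a certificate on a single simplex. Consequently, every such network of gain less than one becomes exactly norm-preserving on all complexes after one local output channel is added. For $C^2$ activations and biases applied in random-walk coordinates, we prove a transfer theorem for the Lipschitz constant on bounded inputs.

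## 1 Introduction

A simplicial neural network is trained on some complexes and used on others. Its stability and accuracy should therefore be properties of its weights, valid on complexes that have not been seen. Anonymous (2026) pursued this goal with *Root-to-Leaf Dirac Convolutional Networks* (R2L-DCNs), built on the normalized Dirac operator of Viganò et al. (2026). That work argues that a common spectral scale makes filters transferable and deep networks stable. Its proofs concern linear layers, and it names nonlinear layers and transfer to unseen complexes as future work.

For nonlinear networks a common spectral scale does not settle the matter. Activations mix eigenspaces, so the output depends on how the simplices are glued together. Multiplying layerwise norms gives a bound that is valid everywhere, but it ignores all cancellation between layers. Two questions remain. Can a network behave well on all small complexes and badly on a large one? If it behaves well on every complex, must this have a proof that is independent of the complex?

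We answer both questions for homogeneous networks, a class that contains all bias-free ReLU R2L-DCNs. We use a property of root-to-leaf (R2L) normalization that the spectrum does not record: the Dirac operator of any complex is an average of the Dirac operators of single simplices. Our key lemma is a converse. Every suitably discretized average of this kind is realized exactly by a small unweighted complex.

Our contributions, for signals on ranks at most $d$, are:

- **Optimal compression.** Every complex with an $m$-channel signal can be replaced by one with $\exp O(1/\varepsilon+m\log(1/\varepsilon))$ vertices, preserving all homogeneous Lipschitz statistics of the signal and its Dirac image up to $\varepsilon$. Both terms in the exponent are needed (Theorem 3.3).
- **A sharp transfer rate.** Complexes of dimension at most $d$ on at most $N$ vertices determine the gain of a homogeneous R2L network up to $O(1/\log N)$. One fixed ReLU network attains this rate (Theorem 3.4).
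- **Smooth networks.** For $C^2$ networks in random-walk coordinates, biases included, the Lipschitz constant on bounded inputs also transfers at an explicit rate (Theorem 3.5).
- **Complete certificates.** The best constant in a quadratic inequality for a homogeneous R2L network is the value of a convex problem on a single simplex (Theorem 4.2). Every such network of gain less than one is part of an exactly norm-preserving local map (Corollary 4.3).

## 2 Background

**Complexes and signals.** Fix $d\ge1$. The letters $C,c$ denote positive constants that depend only on $d$ and may change between lines. Complexes are finite, may have any dimension, and need not be pure or connected. Each simplex of positive dimension has an arbitrary reference orientation, which is part of the data. Faces and cofaces have codimension one, and $[\tau:\sigma]=\pm1$ is the incidence sign. A *signal* with $m$ channels assigns a vector in $\mathbb R^m$ to each simplex of rank at most $d$.

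**Root-to-leaf normalization.** We call the maximal simplices of the $d$-skeleton of $X$ its *leaves*. For a leaf $\ell$, let $\omega(\ell)$ count the increasing paths in the Hasse diagram from $\ell$ to a maximal simplex of $X$. Thus $\omega\equiv1$ if $\dim X\le d$. The R2L weight of $\sigma$ is its number of maximal increasing paths divided by its number of maximal decreasing paths. Counting gives

$$h_\sigma=\sum_{\ell\supseteq\sigma}\omega(\ell)\,h^\ell_\sigma,\qquad h^\ell_\sigma:=\frac{(|\ell|-|\sigma|)!}{|\sigma|!}.\tag{1}$$

With $\mathbf W=\operatorname{diag}(h)$, the normalized boundary maps are $\widetilde{\mathbf B}_k=\mathbf W_{k-1}^{-1/2}\mathbf B_k\mathbf W_k^{1/2}$. The normalized Dirac operator $\widetilde{\mathbf D}$ is the sum of these maps and their transposes over $1\le k\le d$. Its norm is at most one.

**Walk coordinates.** Dividing signals by $\sqrt h$ turns the Euclidean inner product into $\langle u,v\rangle_h=\sum_\sigma h_\sigma\langle u_\sigma,v_\sigma\rangle$, and turns $\widetilde{\mathbf D}$ into

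$$(\mathcal Dz)_\sigma=\sum_{\tau\text{ face of }\sigma}[\tau:\sigma]z_\tau+\sum_{\tau\text{ coface of }\sigma}[\sigma:\tau]\frac{h_\tau}{h_\sigma}z_\tau .\tag{2}$$

Write $\mathcal D_\ell$ and $\langle\cdot,\cdot\rangle_\ell$ for these objects on the complex of all nonempty subsets of $\ell$, whose weights are $h^\ell$. By (1) and (2),

$$\langle u,v\rangle_h=\sum_\ell\omega(\ell)\langle u,v\rangle_\ell,\qquad h_\sigma(\mathcal Dz)_\sigma=\sum_{\ell\supseteq\sigma}\omega(\ell)h^\ell_\sigma(\mathcal D_\ell z)_\sigma.\tag{3}$$

This is the averaging property mentioned above.

## 3 Transferability of Nonlinear Dirac Networks

We first compress complexes without reference to a network, and then deduce transfer. The proofs are in Appendix B and use the constructions of Appendix A.

### 3.1 Networks and Statistics

**Definition 3.1 (Homogeneous R2L network).** *A homogeneous R2L network is a map $F:x^0\mapsto x^L$ defined on every complex by*

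$$x^{t+1}_\sigma=\Phi_{t,\dim\sigma}\big(x^t_\sigma,(\widetilde{\mathbf D}x^t)_\sigma\big),\qquad 0\le t<L.\tag{4}$$

*Each $\Phi_{t,k}$ is $\kappa$-Lipschitz, where $\kappa\ge1$, and is homogeneous: $\Phi_{t,k}(su)=s\Phi_{t,k}(u)$ for $s\ge0$. We write $m$ for the total number of channels in $x^0,\dots,x^L$, and put $\Lambda=(2\kappa)^{L+1}$.*

This includes every bias-free R2L-DCN with ReLU or leaky ReLU activations, with any filter order and with or without residual connections. To see this, store different ranks in different channels, so that boundary and coboundary messages can be read separately, and unroll each polynomial filter. By homogeneity, (4) keeps its form in walk coordinates, with $\mathcal D$ in place of $\widetilde{\mathbf D}$.

The *gain* $g(F)$ is the supremum of $\|F(x)\|/\|x\|$ over all complexes and all $x\ne0$. Let $g_N(F)$ be the same supremum over complexes of dimension at most $d$ with at most $N$ vertices. Gains measure errors as well as stability, since the difference of two homogeneous networks is again one.

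**Definition 3.2 (Compression size).** *A statistic $\psi$ is a family of homogeneous $1$-Lipschitz functions $\psi_k:\mathbb R^{2m}\to\mathbb R$, with $\psi_k$ applied at each simplex of rank $k$. Let $N(m,\varepsilon)$ be the least $N$ with the following property. For every complex and every $m$-channel signal $z$ of norm one on it, there is a signal $z'$ on a complex of dimension at most $d$ with at most $N$ vertices such that*

$$\Big|\,\|\psi(z,\widetilde{\mathbf D}z)\|-\|\psi(z',\widetilde{\mathbf D}z')\|\,\Big|\le\varepsilon\quad\text{for every statistic }\psi.$$

### 3.2 Optimal Compression and Transfer

**Theorem 3.3 (Compression).** *For $m\ge1$ and $0<\varepsilon\le1/2$,*

$$\log N(m,\varepsilon)\le C\big(1/\varepsilon+m\log(1/\varepsilon)\big).$$

*For $m\ge C$ and $\varepsilon\le c$, we also have $\log N(m,\varepsilon)\ge c\big(1/\varepsilon+m\log(1/\varepsilon)\big)$.*

**Theorem 3.4 (Sharp transfer).**

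*(a) Every homogeneous R2L network satisfies $g(F)\le g_N(F)+3\Lambda^2\varepsilon$ whenever $N\ge N(m,\varepsilon)$. In particular,*

$$0\le g(F)-g_N(F)\le\frac{C\Lambda^2}{\log N}\qquad\text{for }N\ge(2m)^{Cm}.$$

*(b) There is a bias-free ReLU R2L-DCN $F_*$, using only vertices and edges, with $g(F_*)=1$ and $g_N(F_*)\le1-c/\log N$ for all $N\ge2$.*

**Consequences.** Suppose two homogeneous networks differ by at most $\delta\|x\|$ on all the complexes that define $g_N$. Then they differ by at most $(\delta+O(1/\log N))\|x\|$ on every complex. For ReLU networks with rational weights, $g_N$ is the maximum of finitely many semialgebraic problems. Our constants are effective, so $g$ is computable to any precision.

**Origin of the logarithm.** A signal of norm one can spread its energy over many amplitude scales, with large values on few simplices and small values on many. A complex with $N$ vertices and bounded dimension has room for only $O(\log N)$ such scales. The network $F_*$ detects this shortage.

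### 3.3 Biases and Smooth Activations

A *smooth walk network* is a recursion (4) with $\mathcal D$ in place of $\widetilde{\mathbf D}$ and with arbitrary $C^2$ maps $\Phi_{t,k}$. It may use biases and activations such as tanh, applied in walk coordinates. On each complex, take its Lipschitz constant for $\|\cdot\|_h$ on the inputs with $|x_\sigma|\le1$ for all $\sigma$. Define $\operatorname{Lip}(F)$ and $\operatorname{Lip}_N(F)$ as suprema over the same complexes as $g$ and $g_N$.

**Theorem 3.5 (Transfer of Lipschitz constants).** *For every smooth walk network with $m$ channels in total, there is a constant $C_F$, depending only on $F$ and $d$, such that*

$$0\le\operatorname{Lip}(F)-\operatorname{Lip}_N(F)\le C_F(\log N)^{-1/(Cm)}\qquad(N\ge3).$$

## 4 Stability Certificates on a Single Simplex

Small complexes exhibit instability when it occurs. We now show how stability can be proved when it holds. This section uses walk coordinates, and its proofs are in Appendix C.

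### 4.1 Certificates Are Complete

Let $F$ be a homogeneous R2L network and $Q$ a symmetric matrix acting on its output channels. Put

$$\beta(F,Q)=\sup_X\ \sup_{\|x\|_h=1}\langle F(x),QF(x)\rangle_h .$$

Then $\beta(F,I)=g(F)^2$. We may extend $F$ so that it also outputs its input, together with the boundaries and coboundaries of its input and output. Thus $\beta$ covers upper and lower bounds on every linear combination of their squared norms and Dirichlet energies.

The *trace* of an input is the $m$-channel signal $z=(x^0,\dots,x^L)$. Its *messages* are $w=\mathcal Dz$. Inside one leaf, the messages depend on the unknown surrounding complex, so we treat them as free variables.

**Definition 4.1 (Configurations and multipliers).** *A configuration is a simplex $\ell$ of dimension at most $d$, with a reference orientation and a vector $y_\sigma=(z_\sigma,w_\sigma)\in\mathbb R^{2m}$ on each nonempty $\sigma\subseteq\ell$. It is admissible if*

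$$\operatorname{Res}(y_\sigma):=\big(z^{t+1}_\sigma-\Phi_{t,\dim\sigma}(z^t_\sigma,w^t_\sigma)\big)_{0\le t<L}$$

*vanishes for every $\sigma$. The view of $\sigma$ is the restriction of the configuration to the subsets of $\sigma$, with one bit recording whether $\sigma=\ell$. Configurations and views are taken up to relabelling of vertices. A multiplier is a continuous homogeneous map $\varphi$ from views to $\mathbb R^m$. Evaluating it at each $\sigma$ gives a signal, also denoted $\varphi$.*

**Theorem 4.2 (Single-simplex certificates).** *Let $F$ be a homogeneous R2L network. For every $\gamma>\beta(F,Q)$ there is a multiplier $\varphi$ such that every admissible configuration satisfies*

$$\langle z^L,Qz^L\rangle_\ell+\langle\varphi,\mathcal D_\ell z-w\rangle_\ell\le\gamma\|z^0\|_\ell^2 .\tag{5}$$

*The multiplier can be given by bias-free ReLU perceptrons, one for each dimension, choice of orientations and value of the bit. Conversely, if any multiplier satisfies (5), then $\gamma\ge\beta(F,Q)$.*

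Condition (5) is linear in $(\varphi,\gamma)$ and involves one simplex of each dimension up to $d$. The infimum of the feasible $\gamma$ is exactly $\beta(F,Q)$.

**Example.** For the linear network $F=\mathcal D$ we have $z^1=w^0$. With $Q=I$ and $\varphi=(2w^0,0)$, the left side of (5) is $\|\mathcal D_\ell z^0\|_\ell^2-\|\mathcal D_\ell z^0-w^0\|_\ell^2\le\|z^0\|_\ell^2$. This certificate recovers the spectral bound $[-1,1]$.

### 4.2 Stable Networks Have Lossless Completions

Anonymous (2026) proves norm preservation for linear continuous-time DCNs with skew-symmetric weights. The next result finds an exact conservation law behind every strict gain bound for a discrete homogeneous network.

**Corollary 4.3 (Lossless completion).** *Let $F$ be a homogeneous R2L network and let $\gamma>g(F)$. There is a homogeneous Lipschitz function $\Gamma$ of configurations with the following property. On any complex, let $y$ consist of the trace and messages of $x$, and define one additional channel on the leaves by $G(x)_\ell=\omega(\ell)^{1/2}\,\Gamma(y|_\ell)$. Then*

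$$\|F(x)\|_h^2+\sum_\ell G(x)_\ell^2=\gamma^2\|x\|_h^2 .$$

The function $\Gamma$ does not depend on the complex, and it reads only the states and messages on one leaf. If $g(F)<1$, we may take $\gamma=1$. This is a nonlinear analogue of the Fejér–Riesz completion of a contractive polynomial filter.

**Arbitrary depth.** Suppose $F$ has equally many input and output channels and is iterated with shared weights. The gain is submultiplicative. Hence the iterates decay exponentially, uniformly over all complexes, if and only if some iterate $F^n$ has a certificate (5) with $Q=I$ and $\gamma<1$.

## 5 Related Work

**Transferability.** Existing guarantees typically compare discretizations of a common space, or inputs that are close in a limit metric (Levie et al., 2021; Levin et al., 2025). Yehudai et al. (2021) show that size generalization can fail when local structure changes. The results closest to Theorem 3.3 are the regularity lemma for bounded graphon signals of Levie (2023) and the compactness theory of Böker et al. (2023). These concern graphs with aggregation normalized by the number of vertices. We treat non-pure complexes of arbitrary degrees and signals bounded only in $\ell^2$, as operator-norm estimates require. Describing an operator by the joint laws of signals and their images follows Backhausz & Szegedy (2022).

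**Small models and verification.** By an observation of Alon, the local statistics of bounded-degree graphs are approximated on graphs of bounded size (see Lovász, 2012). The undecidability theorem of Bowen et al. (2024a;b) rules out a computable size bound for the full local statistics of edge-labelled graphs. Theorem 3.3 gives an explicit bound for the coarser statistics that homogeneous R2L networks observe. Sälzer & Lange (2023) study the limits of exact verification for message passing.

**Stability and certificates.** Liao et al. (2026) analyze nonlinear simplicial dynamics when leakage between Hodge subspaces is small relative to a linear spectral gap. Multiplier methods descend from dissipativity theory (Willems, 1972), and quadratic multipliers give sufficient conditions for neural networks (Fazlyab et al., 2019). The closest analogue of Theorem 4.2 is the principle that martingale inequalities have pathwise proofs (Burkholder, 1984; Beiglböck & Nutz, 2014). Our separation argument is of that kind. The additional work is to realize the separating measure by simplicial complexes.

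**Borrowed techniques.** Lemma A.1 uses additive secret sharing and the codes of Reed & Solomon (1960). Lemma A.3 is a commutator estimate in the spirit of Rochberg & Weiss (1983), proved with the iteration of Rubio de Francia (1984).

## 6 Conclusion

Root-to-leaf normalization allows homogeneous nonlinear networks to be analyzed on all complexes at once. Their worst-case gain appears on small complexes at the optimal rate $1/\log N$, and every quadratic inequality that they satisfy with a margin has a proof on one simplex.

**Limitations and future work.** We do not cover biases or non-homogeneous activations applied in the symmetric coordinates, which the original R2L-DCN allows. The constants grow quickly with $d$, and $\Lambda$ is exponential in the depth. Test complexes range over all reference orientations. Theorem 4.2 does not bound the size of the multiplier or assert that one exists at $\gamma=\beta$. Learning multipliers together with the network is a natural next step.

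## A Further Details on Weighted Complexes

All appendices use walk coordinates.

**Weighted complexes.** A *weighted complex* has dimension at most $d$ and arbitrary positive weights $\omega$ on its leaves. We define $h$ and $\mathcal D$ by (1) and (2), so (3) still holds. Multiplying $\omega$ by a constant does not change $\mathcal D$.

For a non-leaf $\sigma$ of rank $k$, (1) gives $h_\sigma=(k+2)\sum_\tau h_\tau$, summed over cofaces. Hence the absolute row sums of $\mathcal D$ are at most $d+2$. By Cauchy–Schwarz, the first sum in (2) is an operator of norm at most one. Its square is zero and the second sum is its adjoint, so $\|\mathcal D\|\le1$.

**Laws.** A *law* is a finite measure $\mu$ of bounded support on configurations. It induces a measure $\hat\mu$ on configurations with a marked simplex:

$$\int f\,d\hat\mu=\int\sum_{\sigma\subseteq\ell}h^\ell_\sigma f(y,\sigma)\,d\mu(y).$$

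Write $\|\cdot\|_\mu$ for the norm of $L^2(\hat\mu)$. The *error* is $\xi_\sigma=(\mathcal D_\ell z-w)_\sigma$. Let $\bar\xi$ be its conditional expectation under $\hat\mu$ given the view of $\sigma$. The *defect* of $\mu$ is $\|\bar\xi\|_\mu$.

A pair of signals $y=(z,w)$ on a weighted complex has the law $\sum_\ell\omega(\ell)\delta_{y|_\ell}$. By (3), $\|\psi(y)\|_\mu=\|\psi(y)\|_h$, and $(\mathcal Dz-w)_\sigma$ is the conditional expectation of $\xi$ given the simplex $\sigma$ itself. The view is determined by $\sigma$, so Jensen's inequality gives

$$\|\bar\xi\|_\mu\le\|\mathcal Dz-w\|_h.\tag{6}$$

**Lemma A.1 (Exact realization).** *Let $n\ge2$ and $u>0$. Let $\mu\neq0$ be a law whose configurations use at most $n$ distinct vectors and have masses in $\{u,2u,\dots,nu\}$. Then $\mu$ is the law of a pair on a weighted complex with constant $\omega$ and at most $n^C$ vertices. Moreover, at every simplex $\sigma$, the vector $(\mathcal Dz-w)_\sigma$ equals $\bar\xi$ evaluated at the view of $\sigma$.*

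*Proof.* **Step 1: a weighted realization.** Let $I=\{0,\dots,d\}$ be a set of colours. Take a configuration from $\mu$ and a uniformly random injection $\iota:\ell\to I$. Its *pattern* $\pi$ consists of $S=\iota(\ell)$ and a label for each nonempty $A\subseteq S$. The label records:

- the vector on $\iota^{-1}(A)$;
- the sign of its reference orientation relative to increasing colour order;
- whether $A=S$.

Let $\mu^*$ be the resulting measure on patterns. Its masses are multiples of $u/(d+1)!$. Given a marked configuration, the restriction of $\pi$ to the marked simplex is a uniformly coloured copy of its view. This restriction determines the view and is conditionally independent of $\xi$ given the view. Conditioning $\xi$ on it therefore gives $\bar\xi$ again.

Embed the labels in $\mathbb Z_q$ with $q=4n$. A vertex of colour $i$ is a tuple $a^i=(a^i_A)_{i\in A\subseteq I}\in\mathbb Z_q^{2^d}$. A set with one vertex of each colour in $S$ receives the pattern

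$$A\longmapsto\sum_{i\in A}a^i_A,\qquad\emptyset\ne A\subseteq S.$$

Different sums involve disjoint coordinates. So the number $n_{|S|}$ of sets with a given pattern is a power of $q$ depending only on $|S|$. For the same reason, each set with pattern $\pi|_A$ extends to exactly $n_{|S|}/n_{|A|}$ sets with pattern $\pi$.

Take as leaves the sets with $\mu^*(\pi)>0$, and give them weights $\mu^*(\pi)/n_{|S|}$. By the last entry of the labels, none contains another. On the complex they generate, read vectors and orientations from the labels. The resulting law is $\mu$.

If $\sigma$ has pattern $\pi|_A$, the leaves of pattern $\pi$ containing $\sigma$ have total weight $\mu^*(\pi)/n_{|A|}$. By (3), $(\mathcal Dz-w)_\sigma$ is therefore the conditional expectation of $\xi$ given $\pi|_A$, as required. There are at most $n^C$ vertices. After a common rescaling, the weights are integers of size at most $n^C$.

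**Step 2: removing the weights.** We process $j=d,d-1,\dots,1$. Before stage $j$, the weights are integers, and leaves with more than $j+1$ vertices have weight one. Let $b$ bound both the weights and the number of vertices. Choose a prime $q\in(b,2b]$ and identify the vertices with distinct elements of $\mathbb F_q$.

A *lift* of a leaf $\ell$ is the graph of a function $f:\ell\to\mathbb F_q$ of the following kind.

- If $|\ell|\le j$, then $f$ is arbitrary.
- If $|\ell|=j+1$, the interpolating polynomial of $f$ has its coefficient of degree $j$ in $\{0,\dots,\omega(\ell)-1\}$.
- If $|\ell|>j+1$, then $f$ is the restriction of a polynomial of degree less than $j$.

The lifts are the leaves of a new complex. Divide $\omega(\ell)$ equally among the lifts of $\ell$, and pull back vectors and orientations. This preserves the law.

Let $\sigma\subsetneq\ell$. If $|\sigma|\le j$, interpolation shows that every function on $\sigma$ extends to equally many lifts of $\ell$. If $|\sigma|>j$, every leaf containing $\sigma$ is of the third kind. The lifts of $\sigma$ are then given by the $q^j$ polynomials of degree less than $j$, and each extends uniquely.

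In both cases, the lifts of $\ell$ containing a given lift of $\sigma$ have total weight $\omega(\ell)$ divided by the number of lifts of $\sigma$. The same is trivially true for $\sigma=\ell$. By (3), $\mathcal Dz-w$ is pulled back as well.

Now multiply all weights by $q^j$. Leaves of the second and third kinds get weight one. The others get the integer weights $\omega(\ell)q^{j-|\ell|}$. This is the condition for the next stage, and $b$ has grown at most to $b^C$.

After stage $1$, only isolated vertices can have weight different from one. Replace each by that many copies of weight one. Undoing the common rescalings completes the proof. ∎

**Rounding.** For $R\ge2$, call a law *$R$-bounded* if $\|y\|_\mu\le2$, all $|y_\sigma|\le R$, and the nonzero configurations have total mass at most $R^2$. The mass of the zero configurations is unrestricted.

Let $0<\eta\le1/2$. Round vectors of length below $\eta/R$ to zero. Round the others to an $\eta2^i$-net of their shell $\{2^i\le|y|<2^{i+1},\ |y|\le R\}$. Each net needs at most $(5/\eta)^{2m}$ points, so at most $\eta^{-Cm}\log(2R)$ vectors are used in all.

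For an $R$-bounded law, rounding changes $y$, and hence $\xi$, by at most $C\eta$ in $\|\cdot\|_\mu$. The new view is a function of the old one. Thus each $\|\psi(y)\|_\mu$ changes by at most $C\eta$, and the defect increases by at most $C\eta$.

**Lemma A.2 (Approximate realization).** *Let $\mu$ be $R$-bounded with defect $\delta$, and let $0<\eta\le1/2$. There is a signal $z'$ on an unweighted complex of dimension at most $d$, with at most $(R\eta^{-m})^C$ vertices, such that every statistic satisfies*

$$\big|\,\|\psi(z',\mathcal Dz')\|_h-\|\psi(y)\|_\mu\big|\le\delta+C\eta .$$

*Proof.* We may assume $\mu\ne0$. After rounding, there are $p\le(R\eta^{-m})^C$ configurations. For a view $v$, let $H_v$ be its $\hat\mu$-mass and $E_v$ the integral of $\xi$ over it. The squared defect is $\sum_v|E_v|^2/H_v$. Put $M=\lceil pR^6/\eta^2\rceil$.

First replace the mass of each zero configuration by its minimum with $M$. This changes no statistic and no $E_v$. Any $H_v$ that changes remains at least $M/(d+1)!$. Since $\sum_v|E_v|\le CR^3$, the squared defect increases by at most $CR^6/M$.

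Next round all masses up to multiples of $1/M$. This adds a law of mass at most $p/M$ on which $|y|,|\xi|\le CR$. The function $(E,H)\mapsto|E|^2/H$ is subadditive. Hence the squared defect and each $\|\psi(y)\|_\mu^2$ increase by at most $CpR^2/M\le C\eta^2$.

Apply Lemma A.1 with $u=1/M$ and $n\le CM^2$. It gives a pair $(z',w')$ with statistics within $C\eta$ of the original ones, and with $\|\mathcal Dz'-w'\|_h\le\delta+C\eta$. Statistics are $1$-Lipschitz, so replacing $w'$ by $\mathcal Dz'$ costs at most this amount. By homogeneity, the constant leaf weight can be absorbed into $z'$. ∎

**Lemma A.3 (Separation of scales).** *Let $y=(z,\mathcal Dz)$ on a weighted complex, with $\|z\|_h=1$, and let $T\ge1$. There is a pair $y'=(z',w')$ on a finite disjoint union of copies of the complex, each with rescaled weights, such that:*

1. *on each copy of $\sigma$, $y'$ is a nonnegative multiple of $y_\sigma$;*
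2. *$\|\psi(y')\|_h=\|\psi(y)\|_h$ for every statistic;*
3. *the law of $y'$ is $Ce^T$-bounded, and $\|\mathcal Dz'-w'\|_h\le C/T$.*

*Proof.* Put $P_{\sigma\tau}=|\mathcal D_{\sigma\tau}|/(d+2)$. Its row sums are at most one, and $h_\sigma P_{\sigma\tau}=h_\tau P_{\tau\sigma}$. So $P$ does not increase the $h$-weighted sum of a nonnegative function. Define $r\ge0$ by

$$r^2=\sum_{n\ge0}2^{-n}P^n|y|^2 .$$

Then $r\ge|y|$, $Pr^2\le2r^2$ and $\|r\|_h^2\le2\|y\|_h^2\le4$. If $r$ vanishes at a simplex, it vanishes on the whole connected component. We set $y'=0$ on such components and ignore them.

For $j\in\mathbb Z$, let $\chi_j(s)=\cos\big(\tfrac\pi2(s/T-j)\big)$ when $|s/T-j|\le1$, and $\chi_j(s)=0$ otherwise. Then $\sum_j\chi_j^2=1$, and $s\mapsto(\chi_j(s))_j$ is $\frac{\pi}{2T}$-Lipschitz into $\ell^2(\mathbb Z)$.

Put $y_j=(z_j,w_j)=\chi_j(\log r)\,y$. For each $j$ with $y_j\ne0$, take a copy of the complex with weights $e^{2jT}\omega$ and pair $e^{-jT}y_j$. Claims 1 and 2 follow.

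On the support of $y_j$ we have $e^{-T}\le e^{-jT}r\le e^T$, so $|y'|\le e^T$. Each $\sigma$ lies in at most two supports. Hence the support of $y'$ has total $h$-weight at most $2e^{2T}\|r\|_h^2\le8e^{2T}$. Since $h^\ell_\sigma\ge1/(d+1)!$, the nonzero configurations have mass at most $Ce^{2T}$.

Finally,

$$(\mathcal Dz_j-w_j)_\sigma=\sum_\tau\mathcal D_{\sigma\tau}z_\tau\big(\chi_j(\log r_\tau)-\chi_j(\log r_\sigma)\big).$$

By Minkowski's inequality and $s|\log s|\le1+s^2$,

$$\Big(\sum_j|(\mathcal Dz_j-w_j)_\sigma|^2\Big)^{1/2}\le\frac CT\sum_\tau P_{\sigma\tau}r_\tau\Big|\log\frac{r_\tau}{r_\sigma}\Big|\le\frac CT\Big(r_\sigma+\frac{(Pr^2)_\sigma}{r_\sigma}\Big)\le\frac{3C}Tr_\sigma .$$

Squaring and summing against $h$ proves claim 3. ∎

## B Proofs and Additional Details of Section 3

**Proof of the upper bound in Theorem 3.3.** Apply Lemma A.3 with $T=1/\eta$. By (6), the resulting law has defect at most $C\eta$. Lemma A.2 with $R=Ce^{1/\eta}$ reproduces all statistics up to $C\eta$, on at most $\exp\big(C(1/\eta+m\log(1/\eta))\big)$ vertices. Take $\eta=\varepsilon/C$. ∎

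**Proof of Theorem 3.4(a).** Write $\operatorname{tr}(x)$ for the trace of $x$. Each layer is $2\kappa$-Lipschitz on every complex. Summing geometric series gives, for every input $x$ and every $m$-channel signal $z$,

$$\|\operatorname{tr}(x)\|_h\le\Lambda\|x\|_h,\qquad\|z-\operatorname{tr}(z^0)\|_h\le(2\kappa)^L\|\operatorname{Res}(z,\mathcal Dz)\|_h.\tag{7}$$

The functions $|z^0|$, $|z^L|$ and $|\operatorname{Res}|/(2\kappa)$ are statistics. Let $\|x\|_h=1$, and apply Definition 3.2 to $\operatorname{tr}(x)$ after scaling. We obtain $z'$ on a complex with at most $N$ vertices such that

$$\|z'^0\|_h\le1+\varepsilon\Lambda,\qquad\|z'^L\|_h\ge\|F(x)\|_h-\varepsilon\Lambda,\qquad\|\operatorname{Res}(z',\mathcal Dz')\|_h\le2\kappa\varepsilon\Lambda .$$

By (7) and $g_N\le\Lambda$,

$$\|F(x)\|_h\le\|F(z'^0)\|_h+\varepsilon\Lambda+\varepsilon\Lambda^2\le g_N+3\varepsilon\Lambda^2.$$

For the last assertion, take $\varepsilon=C/\log N$ in the upper bound of Theorem 3.3, and use $m\log s\le s$ for $s\ge2m\log(2m)$. ∎

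**Proof of Theorem 3.4(b).** *The network.* The input is a scalar vertex signal $x$. Put $a_v=|x_v|$ and

$$f(a,b)=\max\{0,\min(a,b-a)\},\qquad f^\top(a,b)=f(b,a).$$

Both functions vanish unless $a,b>0$. For an edge $uv$, let $p_{vu}=2h_{uv}/h_v$. These numbers sum to one over the neighbours $u$ of a non-isolated vertex $v$. With sums restricted to neighbours satisfying $x_ux_v<0$, define

$$U_v=\sum_up_{vu}f(a_v,a_u),\qquad V_v=\sum_up_{vu}f(a_u,a_v),\qquad F_*(x)_v=\min\{a_v,5U_v,\tfrac52V_v\}.$$

To compute this map, let $x_\pm=\max(\pm x,0)$ and form the edge signal

$$E_f=f(\mathcal Dx_+,-\mathcal Dx_-)-f(-\mathcal Dx_+,\mathcal Dx_-).$$

It changes sign with the orientation. It equals $f(a_v,a_u)$ on an edge directed from a negative vertex $u$ to a positive vertex $v$, and it vanishes if $x_ux_v\ge0$. Therefore, on vertices,

$$U=2(\mathcal DE_f)_++2(\mathcal DE_{f^\top})_-,\qquad V=2(\mathcal DE_{f^\top})_++2(\mathcal DE_f)_- .$$

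All these operations are compositions of linear filters and ReLUs, without biases.

*Its gain is one.* Clearly $g(F_*)\le1$. Take the complete $4$-ary tree of depth $n$, with $x=(-1/2)^j$ on level $j$. At each vertex of degree five, $U_v=a_v/5$ and $V_v=2a_v/5$, so $F_*(x)_v=a_v$. Each of the $n-1$ interior levels contributes $5$ to $\|x\|_h^2=5n$. Hence $g(F_*)^2\ge1-1/n$ for all $n$.

*Small complexes.* Let the complex have dimension at most $d$ and at most $N$ vertices. Then $1\le h_v\le N^d$. Scale $x$ so that $\max_va_v=1$, which gives $\|x\|_h\ge1$. Put

$$T=(d+2)\log N,\qquad a_0=e^{-T},\qquad\theta(a)=\max\{0,1+T^{-1}\log a\},$$

with $\theta(0)=0$. A minimum is at most any convex combination, so

$$F_*(x)_v^2\le a_v\big[5\theta(a_v)U_v+\tfrac52(1-\theta(a_v))V_v\big].$$

Write $a\le b$ for the amplitudes at the ends of an edge $e$. Summing over vertices gives

$$\|F_*(x)\|_h^2\le\sum_e2h_eS_e,\qquad S_e:=f(a,b)\big[5a\theta(a)+\tfrac52b(1-\theta(b))\big],$$

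whereas $\|x\|_h^2\ge\sum_e2h_e(a^2+b^2)$.

If $a=0$, then $S_e=0$. Otherwise put $s=b/a$. Since $\theta(b)\ge\theta(a)$,

$$\frac{S_e}{a^2+b^2}\le\frac{f(a,b)\max(5a,\frac52b)}{a^2+b^2}=\begin{cases}5(s-1)/(1+s^2),&1\le s\le2,\\[2pt] \frac52s/(1+s^2),&s\ge2.\end{cases}$$

The right side is at most $1$, and is at most $4/5$ when $s\notin[3/2,3]$.

Suppose $s\in[3/2,3]$ and $a\ge a_0$. Then $\theta(b)-\theta(a)\ge2/(5T)$, so the bracket in $S_e$ is at most $\max(5a,\frac52b)-b/T$. Also $f(a,b)\,b\ge ab/2\ge(a^2+b^2)/10$.

Thus $S_e\le(1-\frac1{10T})(a^2+b^2)$, except possibly on edges with both amplitudes below $3a_0$. Those edges contribute at most $9N^{d+1}a_0^2\le9/16$ to $\sum_e2h_e(a^2+b^2)$. It follows that

$$\|F_*(x)\|_h^2\le\Big(1-\frac7{160T}\Big)\|x\|_h^2.\qquad∎$$

**Proof of the lower bound in Theorem 3.3.** Padding with zero channels shows that $N(m,\varepsilon)$ is nondecreasing in $m$. Apply both parts of Theorem 3.4 to $F_*$. This gives $\log N(m,\varepsilon)\ge c/\varepsilon$ for $m\ge C$ and small $\varepsilon$.

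For the other term, choose $n\ge(c/\varepsilon)^{m-1}$ unit vectors $u_i\in\mathbb R^m$ at pairwise distance greater than $8\varepsilon$. Place the vectors $u_i/\sqrt n$ on $n$ isolated vertices.

Let $z'$ be any signal on a complex with at most $n/2$ vertices. Let $\psi_0(z,w)$ be the distance from $z$ to the union of the rays $[0,\infty)z'_v$ over its vertices, and put $\psi_k=0$ for $k>0$. This statistic vanishes on $z'$. Each ray passes within $2\varepsilon$ of at most one $u_i$, so on the original signal the statistic has norm at least $\sqrt2\,\varepsilon$. Hence $N(m,\varepsilon)>n/2$. The two bounds together prove the claim. ∎

**Proof of Theorem 3.5.** Fix $0<\eta\le1/2$. The row-sum bound on $\mathcal D$ confines all states and messages to a ball depending only on $F$ and $d$. On this ball the maps $\Phi_{t,k}$ and their derivatives are Lipschitz. The input set is convex, so the Lipschitz constant on a complex is the supremum of the Jacobian norm. In particular, $\operatorname{Lip}(F)\le C_F$.

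Take a complex, an input and a nonzero tangent direction. Let $y$ be the trace with its messages, and let $\dot y=(\dot z,\mathcal D\dot z)$ be its derivative in that direction. Normalize $\|\dot z\|_h=1$, so that $\|\dot z^0\|_h\ge1/C_F$. At every simplex, $\operatorname{Res}(y)=0$ and $\operatorname{Res}'(y)\dot y=0$.

*Rounding the values.* Apply Lemma A.3 to $\dot y$ with $T=1/\eta$, and put $R=Ce^T$. Place $y$ unchanged on each copy. Consider the joint law $\mu$ of $(y,\dot y)$, with errors $\xi$ and $\zeta$ for the two components. Views now include both components. We have $\bar\xi=0$ and $\|\bar\zeta\|_\mu\le C\eta$.

Round $\dot y$ as in Appendix A. In each rank, round $y$ to a $C_F\eta$-net of size at most $(3/\eta)^{2m}$, chosen among the values that occur. The input bound and the equation $\operatorname{Res}(y)=0$ are preserved. We now have $p\le\eta^{-Cm}$ configurations, and

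$$\sup|\bar\xi|+\|\bar\zeta\|_\mu+\|\operatorname{Res}'(y)\dot y\|_\mu\le C_F\eta.\tag{8}$$

Call a configuration *active* if $\dot y\ne0$ on it. The active mass is at most $R^2$.

*Rounding the masses.* Put $M=\lceil pR^4/\eta^2\rceil$. List the masses, together with the number $1$, in increasing order. Cut the list into blocks wherever a consecutive ratio exceeds $M$. Rescale the blocks so that each such ratio becomes $M$, keeping the block of $1$ fixed. All masses now lie in $[M^{-p},M^p]$. Round them up to multiples of $M^{-p-1}$, a relative change of at most $1/M$.

Fix a view. Both before and after these changes, its conditional distribution gives all but $Cp/M$ of its mass to the highest block in which the view occurs. Ratios within that block are preserved up to a factor $1+1/M$. So the conditional distribution changes by at most $Cp/M$ in total variation.

An active mass is below $M$. It therefore lies in the block of $1$, or is at most $1/M$ both before and after the changes. Hence the active masses change by at most $C(p+R^2)/M$ in total.

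We have $\|\bar\zeta\|_\mu^2=\int\langle\bar\zeta,\zeta\rangle\,d\hat\mu$, where only active configurations contribute and $|\zeta|\le CR$. This quantity therefore changes by at most $CpR^4/M\le C\eta^2$. The squared norms of $\dot z^0$, $\dot z^L$, $\dot y$ and $\operatorname{Res}'(y)\dot y$ are also integrals over active configurations, and change by at most $C_F\eta^2$. Finally, $\bar\xi$ changes pointwise by at most $C_Fp/M$. Thus (8) persists.

*Realization.* Lemma A.1 gives a complex with constant weights and at most $M^{Cp}\le\exp(\eta^{-Cm})$ vertices. On it, $|\mathcal Dz-w|\le C_F\eta$ at every simplex. By induction over layers, the true states and messages of the input $z^0$ are uniformly within $C_F\eta$ of $y$.

By (8), $(\dot z,\mathcal D\dot z)$ then satisfies the linearized equations along the true trace up to $C_F\eta$ in norm. So the Jacobian maps $\dot z^0$ to within $C_F\eta$ of $\dot z^L$. The norms of these two signals are within $C_F\eta$ of their original values, and a constant leaf weight does not affect Jacobian norms. Hence

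$$\operatorname{Lip}(F)\le\operatorname{Lip}_N(F)+C_F\eta\qquad\text{whenever }\log N\ge\eta^{-Cm}.$$

Take $\eta=(\log N)^{-1/(Cm)}$. If this exceeds $1/2$, the claim follows from $\operatorname{Lip}(F)\le C_F$. ∎

## C Proofs and Additional Details of Section 4

Let $\Sigma$ be the compact space of configurations with $\|y\|_\ell=1$. Homogeneous multipliers test the error only on average across amplitude scales. The next lemma shows that this is enough.

**Lemma C.1.** *Let $\nu$ be a probability measure on $\Sigma$ with $\int\langle\varphi,\xi\rangle\,d\hat\nu=0$ for every multiplier $\varphi$. Then there are signals $z_n$ on unweighted complexes such that $\|\psi(z_n,\mathcal Dz_n)\|_h\to\|\psi(y)\|_\nu$ for every statistic $\psi$.*

*Proof.* Write each nonzero view as $\rho\theta$, where $\rho>0$ is the Euclidean norm of its entries and $\theta$ is a view of norm one. Every continuous function $f(\theta)$ defines a multiplier $\rho f(\theta)$. The hypothesis therefore gives

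$$\mathbb E[\rho\xi\mid\theta]=0,$$

where conditional expectations refer to $\hat\nu$ restricted to $\{\rho>0\}$.

Define a law $\mu_T$ by drawing $y$ from $\nu$ and $s$ uniformly from $[0,T]$, and assigning the factor $e^{-2s}$ to the configuration $e^sy$. By homogeneity, $\mu_T$ has the same statistics as $\nu$.

Put $t=s+\log\rho$. The new view is $e^t\theta$, the new error is $e^t\xi/\rho$, and the mass factor is $e^{-2t}\rho^2$. Let $\mathbf 1_t$ be the indicator of $0\le t-\log\rho\le T$. The nonzero views contribute

$$\frac1T\int_{\mathbb R}\int\frac{\big|\mathbb E[\rho\xi\mathbf 1_t\mid\theta]\big|^2}{\mathbb E[\rho^2\mathbf 1_t\mid\theta]}\,d\hat\nu(\theta)\,dt\tag{9}$$

to the squared defect of $\mu_T$, with the convention $0/0=0$. By Cauchy–Schwarz, the integrand is at most $\mathbb E[|\xi|^2\mathbf 1_t\mid\theta]$, which is bounded.

For $t=\alpha T$ with $0<\alpha<1$, we have $\mathbf 1_t\to1$ pointwise as $T\to\infty$, so the integrand tends to zero. By bounded convergence, the part of (9) with $t\in[0,T]$ tends to zero. The remaining part is at most

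$$\int_{\rho>0}|\xi|^2\min\{1,|\log\rho|/T\}\,d\hat\nu,$$

which also tends to zero.

There are finitely many zero views, and each is a view of a zero configuration. For fixed $T$, add a large mass to every zero configuration. This changes neither (9) nor any statistic. It makes the contribution $\sum_v|E_v|^2/H_v$ of the zero views as small as desired.

We obtain laws with the statistics of $\nu$ and arbitrarily small defect. Each has $\|y\|_\mu=1$ and is $R$-bounded for some $R$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.2.** Write $\beta=\beta(F,Q)$, which is finite by (7).

*A certificate implies the inequality.* On any complex, let $z$ be a trace and let $w=\mathcal Dz$. Each leaf carries an admissible configuration. The view of $\sigma$ does not depend on the leaf containing it, so $\varphi$ defines a signal on the whole complex. By (3),

$$\sum_\ell\omega(\ell)\langle\varphi,\mathcal D_\ell z-w\rangle_\ell=\langle\varphi,\mathcal Dz-w\rangle_h=0.\tag{10}$$

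Summing (5) with weights $\omega$ gives $\beta\le\gamma$.

*Existence.* Let $\gamma>\beta$. For $K>0$, define at each simplex

$$J(y)=\langle z^L,Qz^L\rangle-\gamma|z^0|^2-K|\operatorname{Res}(y)|^2 .$$

Let $y=(z,\mathcal Dz)$ for an arbitrary signal $z$ on an arbitrary complex. Put $a=\|z^0\|_h$ and $b=\|\operatorname{Res}(y)\|_h$. By (7), there is $A$ depending only on $F$ and $Q$ such that

$$\langle z^L,Qz^L\rangle_h\le\beta a^2+A(ab+b^2),\qquad\|y\|_h^2\le A(a^2+b^2).$$

Since $\gamma>\beta$, we can choose $K$ and $\varepsilon>0$, independent of the complex and of $z$, so that

$$\sum_\sigma h_\sigma J(y_\sigma)\le-\varepsilon\|y\|_h^2 .\tag{11}$$

We claim that some multiplier satisfies

$$J_\varphi(y):=\sum_{\sigma\subseteq\ell}h^\ell_\sigma J(y_\sigma)+\langle\varphi,\xi\rangle_\ell<0\qquad\text{for all }y\in\Sigma.\tag{12}$$

Suppose not. The functions $J_\varphi$ then form an affine subspace of $C(\Sigma)$ that misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\Sigma$ with $\int J_\varphi\,d\nu\ge0$ for all $\varphi$. Multipliers form a vector space, so

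$$\int J\,d\hat\nu\ge0,\qquad\int\langle\varphi,\xi\rangle\,d\hat\nu=0\quad\text{for all }\varphi.$$

After diagonalizing $Q$, the function $J$ is a finite linear combination of squares of statistics. The function $|y|$ is also a statistic. Lemma C.1 therefore lets us pass to the limit in (11), which gives $\int J\,d\hat\nu\le-\varepsilon$. This contradiction proves (12).

By homogeneity, $J_\varphi\le0$ on all configurations. On admissible configurations this is (5).

*ReLU multipliers.* Since $\Sigma$ is compact, (12) survives small uniform changes of $\varphi$ on views of norm one. Fix a vertex labelling, the orientations and the bit, so that these views form a Euclidean sphere.

The restrictions of bias-free ReLU perceptrons to this sphere form a vector lattice. It contains the linear functions and their positive parts, so it interpolates arbitrary values at any two distinct points. By the lattice form of the Stone–Weierstrass theorem, it is dense. Approximate each coordinate of $\varphi$ in this way, and average over the finitely many relabellings to restore invariance. ∎

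**Proof of Corollary 4.3.** Take a ReLU multiplier satisfying (12) for $Q=I$, with $\gamma^2$ in place of $\gamma$. The function $-J_\varphi$ is locally Lipschitz, homogeneous of degree two, and bounded away from zero on $\Sigma$. Hence $\Gamma=(-J_\varphi)^{1/2}$ is homogeneous and Lipschitz. On an admissible configuration,

$$\Gamma^2=\gamma^2\|z^0\|_\ell^2-\|z^L\|_\ell^2-\langle\varphi,\mathcal D_\ell z-w\rangle_\ell .$$

Sum over the leaves with weights $\omega$, and apply (3) and (10). ∎
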